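# Least Absolute Deviations with Norm and Sparsity Constraints: The Optimal Additive Error Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider $\ell_1$ regression over the $k$-sparse vectors in an $\ell_1$-ball of radius $\tau$, for arbitrary matrices whose columns have $\ell_1$-norm at most one. We give a deterministic polynomial-time algorithm whose residual exceeds the optimum by at most $(3/e-1/2)\tau$, and prove that every smaller constant is NP-hard to achieve. We also determine the optimal constant when the output may have $ck$ nonzero entries, for every fixed integer $c\ge1$. It tends to $1/2$ for signed systems and is asymptotic to $\sqrt{2/(\pi c)}$ for nonnegative ones. Finally, unless NP has subexponential-time algorithms, no constant below $1/2$ is achievable in polynomial time for signed systems even with $2^{k^\gamma}$ nonzero entries, for some $\gamma>0$ depending on the constant.*

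## 1 Introduction

*Sparse approximation* asks for a few columns of a matrix $\Phi\in\mathbb R^{M\times N}$ whose combination is close to a given vector $f\in\mathbb R^M$. Cevher, Jafarpour and Kyrillidis [1] constrain both the number and the total size of the coefficients, by working over

$$\Delta(k,\tau)=\{\alpha\in\mathbb R^N:\ \|\alpha\|_0\le k,\ \|\alpha\|_1\le\tau\}.$$

For any matrix, their GAME algorithm returns $\hat\alpha\in\Delta(k,\tau)$ with

$$\|\Phi\hat\alpha-f\|_q\le\min_{\alpha\in\Delta(k,\tau)}\|\Phi\alpha-f\|_q+O\!\left(\frac{DG}{\sqrt k}\right).\tag{1}$$

Here $G$ measures the scale of the data, and $D^2$ bounds a Bregman distance on the dual unit ball. They summarize (1) as an additive error of $\tilde O(1/\sqrt k)$ for positive integers $q$.

For $q\ge2$, the factor $D$ can be made independent of the dimension. For $q=1$, the case of least absolute deviations, it cannot. The Bregman distance must then dominate $\|y-y'\|_\infty^2$ on the cube $[-1,1]^M$. Let $\psi(y)\ge0$ be the distance of $y$ from the starting point. If $y_j=0$, the average of $\psi(y\pm e_j)$ is at least $\psi(y)+1$. Fixing one coordinate at a time gives $D^2\ge M$.

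We determine what can replace (1) when $q=1$. Throughout, inputs are rational and **every column of $\Phi$ has $\ell_1$-norm at most one**. An algorithm has *budget* $T$ and *additive error* $\epsilon$ if it always returns $\hat\alpha\in\Delta(T,\tau)$ with

$$\|\Phi\hat\alpha-f\|_1\le\mathrm{OPT}+\epsilon\tau,\qquad \mathrm{OPT}=\min_{\alpha\in\Delta(k,\tau)}\|\Phi\alpha-f\|_1.\tag{2}$$

We call this the *signed problem*. In the *nonnegative problem*, $\Phi$, $f$, $\alpha$ and $\hat\alpha$ are all entrywise nonnegative. Returning zero has additive error $1$.

The proof of (1) compares $\hat\alpha$ with the optimum over the whole $\ell_1$-ball, as approximate Carathéodory theorems do [2, 3]. That comparison is useless here. If $\Phi$ is the identity and $f$ is uniform with mass $\tau$, the convex optimum is zero, while every $T$-sparse vector has residual at least $(1-T/M)\tau$. The benchmark in (2) is itself sparse, so the only obstacle to matching it is computational.

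The closest earlier work is by Bhaskara, Suresh and Zadimoghaddam [4], on nonnegative systems with an exact $k$-sparse solution. They obtain relative error $\epsilon$ with budget $O(k/\epsilon^3)$. They prove that budget $o(k\log(1/\epsilon))$ is NP-hard, and give evidence from a planted problem that order $k/\epsilon^2$ is needed. Hardness with an enlarged budget is also known for general sparse regression [5, 6], but those results do not identify the best constant in (2).

**Contents of this paper:** Let $P_\lambda$ be a Poisson variable with mean $\lambda$. For an integer $c\ge1$, define

$$G_c(w)=\mathbb E|1-wP_c|,\qquad \rho(c)=\min_{0\le w\le1}\max\{cw,\,G_c(w)\},\qquad \rho_+(c)=\min_{0\le w\le1}G_c(w).$$

We prove three results.

- With budget $ck$, the *SHrinkage After Rounding Estimator* (SHARE) has additive error arbitrarily close to $\rho(c)$ for the signed problem, and $\rho_+(c)$ for the nonnegative problem (Theorem 6).
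- For every fixed $c$, achieving any smaller constant is NP-hard, even if $\mathrm{OPT}=0$ and the output may violate the norm constraint (Theorem 7).
- Unless NP has subexponential-time algorithms, a constant below $1/2$ for the signed problem remains out of reach with budget $2^{k^\gamma}$, for some $\gamma>0$ depending on the constant (Theorem 10).

In the setting of (1), where $c=1$, the answer is therefore

$$\rho(1)=\frac3e-\frac12\approx0.6036$$

unless P = NP. For the problem of [4], the first two results give the optimal budget $(2/\pi+o(1))\,k/\epsilon^2$ under the same assumption.

Several tools come from earlier work. Feige's partition gadget [7] has been used to obtain tight Poisson ratios for coverage problems [8, 9, 10]. Those problems select sets, whereas we must handle real coefficients and cancellation between columns. Our rounding groups columns by size, following Shmoys and Tardos [11]. The last reduction uses an argument of Kalev and Ta-Shma [12], together with the idea from local list decoding of resolving many lists at one common point [13, 14].

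## 2 Preliminaries

### 2.1 Poisson Comparisons

**Lemma 1.** *Let $0\le w\le1$.*

*(a) If $S$ is a sum of independent Bernoulli variables and $\mathbb ES=\vartheta c$ with $0\le\vartheta\le1$, then $\mathbb E|1-wS|\le1-\vartheta+\vartheta G_c(w)$.*

*(b) If $S$ is binomial with parameters $n$ and $1/h$, then $\mathbb E|1-wS|\ge G_c(w)-n/h^2-|n/h-c|$.*

*Proof.* A convex function $\psi$ satisfies $\psi(j)\ge\psi(0)+j(\psi(1)-\psi(0))$ for integers $j\ge0$. Hence replacing a Bernoulli summand by a Poisson variable of the same mean cannot decrease the expectation of a convex function. For $\psi(j)=|1-wj|$, this gives $\mathbb E\psi(S)\le\mathbb E\psi(P_{\vartheta c})$. The map $\lambda\mapsto\mathbb E\psi(P_\lambda)$ has second derivative

$$\mathbb E[\psi(P_\lambda+2)-2\psi(P_\lambda+1)+\psi(P_\lambda)]\ge0,$$

and (a) follows by convexity.

A Bernoulli variable of mean $b$ can be coupled with $P_b$ at expected distance $2(e^{-b}-1+b)\le b^2$. Also, $P_{n/h}$ can be coupled with $P_c$ at expected distance $|n/h-c|$. Since $\psi$ is 1-Lipschitz, (b) follows. ∎

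**Lemma 2.** *The function $G_c$ is minimized at $w=1/(c+1)$, and the minimum defining $\rho(c)$ is attained in $[0,1/(c+1)]$. Moreover,*

$$\rho(1)=\rho_+(1)=\frac3e-\frac12,\qquad \frac12\le\rho(c)\le\frac12+\Big(\frac e4\Big)^c,\qquad \rho_+(c)\sim\sqrt{\frac2{\pi c}}.$$

*Proof.* The function $G_c$ is convex. Away from its breakpoints,

$$G_c'(w)=\mathbb E[P_c\operatorname{sign}(wP_c-1)]=c\,\mathbb E\operatorname{sign}(w(P_c+1)-1).$$

A Poisson variable with integer mean $c$ has median $c$ [15]. Thus $G_c'\le0$ just to the left of $1/(c+1)$, and $G_c'\ge0$ just to the right. Since $cw$ is increasing, both claims about minimizers follow.

Direct evaluation gives $G_1(1/2)=3/e-1/2>1/2$, which settles $c=1$. Jensen's inequality gives $G_c(w)\ge1-cw$, so $\rho(c)\ge1/2$. At $w=1/(2c)$,

$$G_c(w)=\tfrac12+\tfrac1c\,\mathbb E(P_c-2c)_+\le\tfrac12+\mathbb E\,2^{P_c-2c}=\tfrac12+(e/4)^c.$$

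Finally, $\rho_+(c)=\mathbb E|P_c-c-1|/(c+1)$. The central limit theorem gives its asymptotics, because $(P_c-c)/\sqrt c$ has bounded second moment. ∎

### 2.2 Label Cover

Both reductions start from the PCP theorem and parallel repetition, in the following regular form.

**Theorem 3 ([16, 17]; see [7]).** *For every $\eta>0$ there are finite sets $\Sigma_0,R$ and a polynomial-time reduction with the following properties. It maps a SAT formula to a biregular bipartite graph $(U,V_0,E)$, with degrees bounded in terms of $\eta$, and to maps $\pi_e:\Sigma_0\to R$ for $e\in E$. If the formula is satisfiable, some labelings $\sigma:V_0\to\Sigma_0$ and $b:U\to R$ satisfy $\pi_e(\sigma(v_0))=b(u)$ on every edge $e=(u,v_0)$. Otherwise, no labelings satisfy more than an $\eta$ fraction of the edges.*

We also need the neighborhoods to be good samples. We arrange this by taking tuples, as in Moshkovitz's fortification [18]. Put $K=\lceil1/\eta\rceil$, $V=V_0^K$ and $\Sigma=\Sigma_0^K$.

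A *query at $u\in U$* is a random pair $(v,\pi)$ drawn as follows. Choose an edge $e=(u,v_0)$ and a position $a\in[K]$ uniformly. Set $v_a=v_0$, and choose the other coordinates of $v\in V$ uniformly and independently. Define $\pi:\Sigma\to R$ by $\pi(\sigma)=\pi_e(\sigma_a)$.

**Lemma 4.** *Let $u$ be uniform, and let $(v,\pi)$ and $(v',\pi')$ be independent queries at $u$.*

- *(P1) The vertex $v$ is uniform on $V$.*
- *(P2) Every $\phi:V\to\mathbb R$ satisfies $\operatorname{Var}\big(\mathbb E[\phi(v)\mid u]\big)\le\eta\,\mathbb E\phi^2$.*
- *(P3) If the formula is satisfiable, there are $\sigma:V\to\Sigma$ and $b:U\to R$ such that $\pi(\sigma(v))=b(u)$ always holds.*
- *(P4) Otherwise, all $\sigma,\sigma':V\to\Sigma$ satisfy $\Pr[\pi(\sigma(v))=\pi'(\sigma'(v'))]\le\eta$.*

*Proof.* Biregularity gives (P1), and labeling each coordinate gives (P3).

For (P2), let $\phi_a(v_a)=\mathbb E[\phi\mid v_a]-\mathbb E\phi$ under the uniform distribution on $V$. These functions are projections of $\phi$ onto mutually orthogonal subspaces, so $\sum_a\mathbb E\phi_a^2\le\mathbb E\phi^2$. The quantity $\mathbb E[\phi(v)\mid u]-\mathbb E\phi$ is the average of $\phi_a(v_0)$ over positions $a$ and neighbors $v_0$ of $u$. By Jensen's inequality, its mean square is at most $K^{-1}\sum_a\mathbb E\phi_a^2$.

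For (P4), draw the second query in advance for every $u$. This fixes a labeling of $U$. Next fix the position $a$ and the other $K-1$ coordinates of the first query. This fixes a labeling of $V_0$. The remaining randomness is a uniform edge, so Theorem 3 applies. ∎

## 3 The SHARE Algorithm

### 3.1 A Linear Programming Relaxation

Scale so that $\tau=1$. For the signed problem, change the signs of rows so that $f\ge0$, and replace $\Phi$ by $[\Phi,-\Phi]$. We may then restrict to $\alpha\ge0$, because merging the two copies of a column increases neither sparsity nor norm. Write $\Phi_i$ for the $i$th column.

The relaxation has nonnegative variables $x_i$, $z_i$ and $y_{ij}$. They represent the coefficient of column $i$, whether that column is used, and how much of $f_j$ it explains. The constraints are

$$\begin{gathered}\sum_ix_i\le1,\qquad\sum_iz_i=k,\qquad x_i\le z_i,\\ y_{ij}\le x_i(\Phi_{ji})_+,\qquad y_{ij}\le z_if_j,\qquad\sum_iy_{ij}\le f_j.\end{gathered}\tag{3}$$

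Call $\mu=\sum_ix_i\|\Phi_i\|_1$ the *total mass* and $\nu=\sum_{i,j}y_{ij}$ the *useful mass*. Then $0\le\nu\le\mu\le1$. We minimize

$$\mathcal L=\|f\|_1-\nu+\theta(\mu-\nu),$$

where $\theta=0$ for the signed problem and $\theta=1$ for the nonnegative problem.

**Lemma 5.** *The minimum of $\mathcal L$ subject to (3) is at most $\mathrm{OPT}$.*

*Proof.* Let $x$ be an optimal sparse vector. Let $z$ be the indicator of its support, with one entry increased if necessary so that $\sum_iz_i=k$. Put $\nu_j=\min\{((\Phi x)_j)_+,f_j\}$. Since $\nu_j\le\sum_ix_i(\Phi_{ji})_+$, we can choose $y_{ij}\in[0,x_i(\Phi_{ji})_+]$ with $\sum_iy_{ij}=\nu_j$. Each $y_{ij}$ is at most $f_j$ and vanishes off the support, so (3) holds.

We always have $|(\Phi x)_j-f_j|\ge f_j-\nu_j$. In the nonnegative problem, $|(\Phi x)_j-f_j|=f_j+(\Phi x)_j-2\nu_j$ and $\sum_j(\Phi x)_j=\mu$. Summing over $j$ proves both cases. ∎

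### 3.2 Algorithm Description

Fix an integer $c\ge1$ and a rational shrinkage factor $w\in[0,1/(c+1)]$, and put $T=ck$. Given a solution of the relaxation, discard the indices with $z_i=0$ and define

$$a_i=\frac{x_i}{z_i},\qquad b_{ij}=\frac{y_{ij}}{z_if_j},\qquad r_i=\sum_j|a_i\Phi_{ji}-f_jb_{ij}|,$$

with $b_{ij}=0$ when $f_j=0$. Both $a_i$ and $b_{ij}$ lie in $[0,1]$.

Let $g(b_1,\dots,b_T)=\mathbb E|1-w\sum_tB_t|$, where the $B_t$ are independent Bernoulli variables with means $b_t$. The rounding is guided by

$$\Psi(i_1,\dots,i_T)=\sum_jf_j\,g(b_{i_1j},\dots,b_{i_Tj})+w\sum_{t=1}^Tr_{i_t}.$$

> **Algorithm 1: SHARE**
>
> **Inputs:** $\Phi$, $f$, $k$, $c$, $w$. **Output:** $\hat\alpha$.
>
> 1. Minimize $\mathcal L$ subject to (3).
> 2. Sort the indices by decreasing $a_i$. In that order, divide $[0,T]$ into consecutive intervals of lengths $cz_i$.
> 3. For $t\in[T]$, let $p_t(i)$ be the length of the part of interval $i$ inside $[t-1,t]$. Regard $i_1,\dots,i_T$ as independent indices with distributions $p_1,\dots,p_T$.
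> 4. For $t=1,\dots,T$, fix $i_t$ in the support of $p_t$ so as to minimize the conditional expectation of $\Psi$.
> 5. Return $\hat\alpha=w\sum_ta_{i_t}e_{i_t}$.

The function $g$ is affine in each argument, and dynamic programming evaluates it exactly. Hence the conditional expectations in Step 4 are computable in polynomial time.

### 3.3 The SHARE Guarantees

**Theorem 6.** *Let $c\ge1$ be an integer and let $w\in[0,1/(c+1)]$ be rational. SHARE is deterministic, runs in time polynomial in $c$ and the input length, and has budget $ck$. Its additive error is at most $\max\{cw,G_c(w)\}$ for the signed problem and $G_c(w)$ for the nonnegative problem.*

*In particular, it achieves $\rho(c)+\delta$ for the signed problem, for any $\delta>0$, and $\rho_+(c)$ for the nonnegative problem. With $c=1$ and $w=1/2$, it achieves $3/e-1/2$ for both.*

*Proof.* The output has at most $T$ nonzero entries. By the sorting, $a_{i_t}\le\sum_ip_{t-1}(i)a_i$ for $t\ge2$. Also $a_{i_1}\le1$ and $\sum_tp_t(i)=cz_i$. Therefore

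$$\|\hat\alpha\|_1\le w\Big(1+c\sum_iz_ia_i\Big)\le w(1+c)\le1.$$

For any choice of indices, the triangle inequality and Jensen's inequality give

$$\|\Phi\hat\alpha-f\|_1\le\sum_jf_j\Big|1-w\sum_tb_{i_tj}\Big|+w\sum_tr_{i_t}\le\Psi(i_1,\dots,i_T).$$

Step 4 ensures that the final value of $\Psi$ is at most $\mathbb E\Psi$, so it remains to bound this expectation.

Since $0\le y_{ij}\le x_i(\Phi_{ji})_+$, we have

$$z_ir_i=\sum_j|x_i\Phi_{ji}-y_{ij}|=x_i\|\Phi_i\|_1-\sum_jy_{ij}.$$

The second term of $\Psi$ thus has expectation $cw(\mu-\nu)$.

Now fix a row with $f_j>0$, and put $\vartheta_j=\sum_iy_{ij}/f_j\le1$. The numbers $\bar b_t=\mathbb Eb_{i_tj}$ sum to $c\vartheta_j$. Independence and Lemma 1(a) give

$$\mathbb E\,g(b_{i_1j},\dots,b_{i_Tj})=g(\bar b_1,\dots,\bar b_T)\le1-\vartheta_j+\vartheta_jG_c(w).$$

Summing over the rows,

$$\mathbb E\Psi\le\|f\|_1-\nu+G_c(w)\nu+cw(\mu-\nu)=\mathcal L+G_c(w)\nu+(cw-\theta)(\mu-\nu).$$

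Lemma 5 gives $\mathcal L\le\mathrm{OPT}$. If $\theta=0$, the last two terms total at most $\max\{cw,G_c(w)\}$. If $\theta=1$, they total at most $G_c(w)$, because $cw<1$. The remaining statements follow from Lemma 2 and continuity in $w$. ∎

## 4 The Covering Instances

### 4.1 Two Sources of Error

The proof above charges useful mass at rate $G_c(w)$ and all other mass at rate $cw$. We build one family of rows for each charge and mix the families with weights $\beta$ and $1-\beta$. Define

$$\rho_\beta=\min_{0\le w\le1}\big[\beta G_c(w)+(1-\beta)cw\big]\le1.$$

The bracket is convex in $w$ and affine in $\beta$. The minimax theorem gives $\max_{0\le\beta\le1}\rho_\beta=\rho(c)$. Also $\rho_1=\rho_+(c)$, and $\rho_\beta$ is continuous in $\beta$.

Because the coefficients can be rescaled, the least loss need not be a convex function of the budget. A solution might therefore gain by spending its budget unevenly across the tests. We prevent this with (P2) and by drawing the size of each test from many scales.

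### 4.2 Instance Description

Fix rationals $\beta\in[0,1]$ and $\varepsilon\in(0,1)$. Put $L=\lceil\varepsilon^{-4}\rceil$, $H=2^{2L}$ and $\eta=\varepsilon/H^4$, and apply Lemma 4.

The columns are indexed by $V\times\Sigma$. Set $k=|V|$ and $\tau=1$, and write $x=k\alpha$.

A *test* consists of a uniform $h\in\{2^{L+1},2^{L+2},\dots,2^{2L}\}$, a uniform $u\in U$, and independent queries $(v_1,\pi_1),\dots,(v_h,\pi_h)$ at $u$. For $p\in[h]$ and $b\in R$, put

$$X_{p,b}=\sum_{\sigma:\ \pi_p(\sigma)=b}x_{v_p,\sigma}.$$

With $\omega:R\to[h]$ a uniformly random function, the *loss* of the test is

$$\beta\,\mathbb E_\omega\Big|1-\sum_{b\in R}X_{\omega(b),b}\Big|+\frac{1-\beta}h\sum_{b\in R}\Big|\sum_{p=1}^h(-1)^pX_{p,b}\Big|.\tag{4}$$

The expected loss is a weighted sum of absolute values of affine functions of $\alpha$. We take one row for each term, so that the expected loss equals $\|\Phi\alpha-f\|_1$. Since $H$, $|\Sigma|$ and $|R|$ are constants, the construction takes polynomial time, and $M,N\le k^{O(1)}$.

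By (P1), the absolute coefficients of $x_{v,\sigma}$ total $\beta/k$ in the first family of rows, and at most $(1-\beta)/k$ in the second. Every column of $\Phi$ thus has norm at most one. When $\beta=1$, the system is nonnegative and $\|f\|_1=1$.

### 4.3 The Hardness Guarantees

**Theorem 7.** *Fix an integer $c\ge1$ and $\delta>0$. For matrices whose columns have $\ell_1$-norm at most one, it is NP-hard to distinguish the following cases.*

- *Some nonnegative $\alpha\in\Delta(k,1)$ satisfies $\Phi\alpha=f$.*
- *Every $\alpha\in\mathbb R^N$ with $\|\alpha\|_0\le ck$ satisfies $\|\Phi\alpha-f\|_1\ge\rho(c)-\delta$.*

*The same holds with $\rho_+(c)$ in place of $\rho(c)$ when $\Phi,f\ge0$ and $\|f\|_1=1$.*

*Proof.* Suppose the formula is satisfiable, and let $x$ be the indicator of the labeling in (P3). Then $\alpha\in\Delta(k,1)$, and $X_{p,b}=\mathbf 1[b=b(u)]$ for every $p$. Since $h$ is even, both terms of (4) vanish.

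Now suppose the formula is unsatisfiable, and let $\|\alpha\|_0\le ck$. Call $\{\sigma:x_{v,\sigma}\ne0\}$ the *list* of $v$, and let $n(v)$ be its size. Then $\mathbb E\,n(v)\le c$. We discard three kinds of tests.

*Tests with a long list.* The probability that some $p$ has $n(v_p)>\varepsilon^3h$ is at most

$$\frac1L\sum_hh\Pr[n(v)>\varepsilon^3h]=\frac1L\,\mathbb E\sum_{h<n(v)/\varepsilon^3}h\le\frac{2c}{L\varepsilon^3}\le2c\varepsilon.$$

Here we used that the values of $h$ are distinct powers of two.

*Remaining tests with $\sum_pn(v_p)>(c+\varepsilon)h$.* Fix $h$, and put $\phi(v)=n(v)\mathbf 1[n(v)\le\varepsilon^3h]$. Then $\mathbb E\phi\le c$ and $\mathbb E\phi^2\le c\varepsilon^3h$. Conditioning on $u$ and using (P2),

$$\operatorname{Var}\Big(\frac1h\sum_p\phi(v_p)\Big)\le\Big(\frac1h+\eta\Big)\mathbb E\phi^2\le2c\varepsilon^3.$$

By Chebyshev's inequality, these tests have probability at most $2c\varepsilon$.

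*Remaining tests in which two positions have lists with intersecting projections.* For every $v$, draw $\sigma(v)$ and $\sigma'(v)$ independently and uniformly from its list, choosing arbitrarily if the list is empty. If two queries have lists of size at most $H$ whose projections intersect, then $\pi(\sigma(v))=\pi'(\sigma'(v'))$ with probability at least $H^{-2}$. By (P4), a given pair of positions is of this kind with probability at most $H^2\eta$. These tests therefore have probability at most $H^4\eta=\varepsilon$.

In all, we have discarded probability at most $5c\varepsilon$. Consider a surviving test, and put $n_0=\lfloor(c+\varepsilon)h\rfloor\ge ch$. For each $b$, at most one $p$ has $X_{p,b}\ne0$, and there are at most $n_0$ nonzero values altogether. List these values and pad with zeros to obtain $\xi\in\mathbb R^{n_0}$. The loss (4) equals

$$\beta\,\mathbb E\Big|1-\sum_{i=1}^{n_0}\xi_iB_i\Big|+\frac{1-\beta}h\|\xi\|_1,$$

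where the $B_i$ are independent Bernoulli variables with mean $1/h$.

This expression is convex and symmetric in $\xi$. It does not increase if we replace every $\xi_i$ by the average $w$ of the entries. A negative $w$ is no better than $w=0$. A value $w>1$ is no better than $w=1$, because $\sum_iB_i$ is a nonnegative integer. For $w\in[0,1]$, Lemma 1(b) and $1/h\le\varepsilon$ bound the loss from below by

$$\beta\Big(G_c(w)-\frac{2c}h-\varepsilon\Big)+(1-\beta)cw\ge\rho_\beta-3c\varepsilon.$$

Discarded tests have nonnegative loss, and $\rho_\beta\le1$. Hence

$$\|\Phi\alpha-f\|_1\ge\rho_\beta-8c\varepsilon.$$

Take $\varepsilon\le\delta/(16c)$. For the signed problem, choose a rational $\beta$ with $\rho_\beta\ge\rho(c)-\delta/2$. For the nonnegative problem, choose $\beta=1$. ∎

The constants in Theorem 6 are thus optimal unless P = NP. Since $M,N\le k^{O(1)}$ in these instances, the same assumption excludes an error of $\tilde O(1/\sqrt k)$ at $q=1$, even if the notation hides powers of $\log M$ and $\log N$.

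**Corollary 8.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider nonnegative systems that have an exact nonnegative $k$-sparse solution. Let $c(\epsilon)$ be the least integer $c$ for which a polynomial-time algorithm always finds a nonnegative $ck$-sparse vector with residual at most $\epsilon\|f\|_1$. Then $c(\epsilon)\sim2/(\pi\epsilon^2)$ as $\epsilon\to0$.*

*Proof.* Delete zero columns and scale the others to unit norm. Every exact nonnegative solution then has norm $\|f\|_1$, which we take as $\tau$. By Theorems 6 and 7, a ratio $c$ suffices if $\rho_+(c)\le\epsilon$ and fails if $\rho_+(c)>\epsilon$. Now apply Lemma 2. ∎

## 5 The Derivative Instances

### 5.1 Identifying a Polynomial in a Long List

We next show that the barrier at $1/2$ persists for budgets far larger than any power of $k$. Guessing a label from each list, as in Section 4, succeeds too rarely when the lists are this long. We instead identify labels by their derivatives at a common point.

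The next lemma is a form of the argument of Kalev and Ta-Shma [12]. We include its proof.

**Lemma 9.** *Let $\mathbb F$ be a prime field with $|\mathbb F|>d$. Let $Y$ be a set of polynomials in $\mathbb F[X]$ of degree at most $d$, with $|Y|(sd+1)<2^s$. Then each $p\in Y$ has a set $B(p)\subseteq\mathbb F$ of size at most $sd$ such that the following holds. If $p,\tilde p\in Y$, $t\notin B(p)\cup B(\tilde p)$ and $p\equiv\tilde p\pmod{(X-t)^s}$, then $p=\tilde p$.*

*Proof.* Assume $Y$ is nonempty. For a multilinear polynomial $Q$ in $Y_0,\dots,Y_{s-1}$, write $Q[p]=Q(p,p',\dots,p^{(s-1)})$. This polynomial in $X$ has degree at most $sd$. Requiring $Q[p]=0$ for all $p\in Y$ imposes fewer than $2^s$ linear conditions, so there is a nonzero solution $Q_0$.

While $Q_i$ is nonconstant, let $Y_{r_i}$ be its variable of largest index, and write

$$Q_i=Y_{r_i}Q_{i+1}+R_i.$$

Here $Q_{i+1}\ne0$, and $Q_{i+1},R_i$ involve only variables of index below $r_i$. The sequence ends in a nonzero constant. Define the *level* of $p$ to be the least $i$ with $Q_{i+1}[p]\ne0$, and let $B(p)$ be the set of roots of $Q_{i+1}[p]$.

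Let $p,\tilde p,t$ be as in the statement. For either polynomial, the level is the least $i$ for which $Q_{i+1}[\cdot]$ is nonzero *at $t$*. This depends only on the derivatives of order below $s$ at $t$. Hence $p$ and $\tilde p$ have the same level $i$, and $Q_i[p]=Q_i[\tilde p]=0$. With $r=r_i$, subtraction gives

$$0=(p-\tilde p)^{(r)}Q_{i+1}[p]+\tilde p^{(r)}\big(Q_{i+1}[p]-Q_{i+1}[\tilde p]\big)+R_i[p]-R_i[\tilde p].$$

Suppose $p-\tilde p$ is nonzero and vanishes at $t$ to order exactly $e$. Then $r<s\le e\le d<|\mathbb F|$, so the first term vanishes to order exactly $e-r$. The rest lies in the ideal generated by the derivatives of $p-\tilde p$ of order below $r$. It therefore vanishes to order at least $e-r+1$, a contradiction. ∎

### 5.2 Instance Description

Fix a rational $\delta\in(0,1/2)$ and an integer $m\ge3$. Apply Lemma 4 with $\eta=\delta^2/9$, and put $n=|V|$. We may assume that $n$ is large, since instances with bounded $n$ can be solved directly. Set

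$$d=m\lceil n^{1/m}\rceil,\qquad s=\lceil n^{1/m^2}\rceil.$$

Let $\mathbb F$ be the smallest prime field with $sd/(|\mathbb F|-1)\le\delta/3$. Identify $\Sigma$ with a subset of $\mathbb F$, and identify $V$ with a subset of the grid $\{0,\dots,\lceil n^{1/m}\rceil-1\}^m\subseteq\mathbb F^m$. By interpolation, every labeling $V\to\Sigma$ extends to a polynomial on $\mathbb F^m$ of total degree at most $d$.

**Columns.** A *block* is a pair $(v,y)\in V\times\mathbb F^m$, representing the line $v+Xy$. Let $k=n|\mathbb F|^m$ be the number of blocks, and set $\tau=1$.

A *label* for $(v,y)$ is a polynomial $\Lambda(X,W)$ of degree at most $d$ in $X$ and total degree below $s$ in $W=(W_1,\dots,W_m)$. Writing $p_\Lambda(X)=\Lambda(X,0)$, we require

$$p_\Lambda(0)\in\Sigma,\qquad\Lambda(X,Zy)\equiv p_\Lambda(X+Z)\pmod{Z^s}.\tag{5}$$

There is one column for each block and each of its labels. Write $x=k\alpha$ and $S_{v,y}=\sum_\Lambda x_{v,y,\Lambda}$.

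**Rows.** A test draws two independent queries $(v,\pi)$ and $(v',\pi')$ at a uniform $u$. Independently, it draws uniform $z\in\mathbb F^m$ and $t\in\mathbb F\setminus\{0\}$. It sets $y=(z-v)/t$ and $y'=(z-v')/t$, so that both lines reach $z$ at $X=t$.

For a polynomial $J(W)$ of degree below $s$ and for $b\in R$, put

$$A_{J,b}=\sum_{\Lambda:\ \Lambda(t,W)=J,\ \pi(p_\Lambda(0))=b}x_{v,y,\Lambda}.$$

Define $A'_{J,b}$ in the same way from $v',y',\pi'$. Taking one row for each term, define $\Phi$ and $f$ by

$$\|\Phi\alpha-f\|_1=\frac12\,\mathbb E_{v,y}|S_{v,y}-1|+\frac14\,\mathbb E_{\rm test}\sum_{J,b}|A_{J,b}-A'_{J,b}|.\tag{6}$$

Each of the two blocks in a test is uniform and independent of $t$. In particular, every column has norm at most $\frac12+\frac14+\frac14=1$.

**Size.** We have $|\mathbb F|=O(n^{1/m+1/m^2})$, so $n\le k\le n^3$ for large $n$. A label has at most $(d+1)s^m=O(n^{2/m})$ coefficients. The instance can therefore be built in time $2^{O(n^{2/m}\log n)}$, and $\log_2(MN)\le k$ for large $n$.

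### 5.3 The Hardness Guarantees

Write $\mathrm{SUBEXP}=\bigcap_{\zeta>0}\mathrm{DTIME}(2^{n^\zeta})$.

**Theorem 10.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For every $\delta\in(0,1/2)$ there is $\gamma>0$ such that no deterministic polynomial-time algorithm for the signed problem has budget $2^{k^\gamma}$ and additive error $1/2-\delta$. The same holds for every budget polynomial in $k$ and $\log(MN)$.*

*Proof.* By decreasing $\delta$, we may assume it is rational. Use the instance above, with $m$ chosen at the end, and put $\gamma=1/(4m^2)$.

Suppose the formula is satisfiable. Extend the labeling in (P3) to a polynomial $F$ of degree at most $d$. Give block $(v,y)$ the label obtained from $F(v+Xy+W)$ by deleting the terms of degree at least $s$ in $W$. This label satisfies (5). In every test, both blocks report the truncation of $F(z+W)$ and the value $b(u)$. If $x$ is the indicator of these labels, then $\alpha\in\Delta(k,1)$ and (6) vanishes.

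Now suppose the formula is unsatisfiable. We first show that all $\sigma:V\to\Sigma$ and $\phi:V\to[0,\infty)$ satisfy

$$\mathbb E\big[\min\{\phi(v),\phi(v')\}\,\mathbf 1[\pi(\sigma(v))=\pi'(\sigma(v'))]\big]\le2\sqrt\eta\,\mathbb E\phi.\tag{7}$$

If $\phi$ is the indicator of a set of density $a$, the left side is at most $\eta$ by (P4) and at most $a^2+\eta a$ by (P2). The smaller of these bounds is at most $2\sqrt\eta\,a$. Integrating over level sets proves (7) in general.

Let $\alpha\in\Delta(2^{k^\gamma},1)$. Since $k^\gamma\le n^{3/(4m^2)}=o(s)$, we have $2^{k^\gamma}(sd+1)<2^s$ for large $n$. In each block, apply Lemma 9 to the polynomials $p_\Lambda$ of the labels with nonzero weight. Call such a label *good at $t$* if $t\notin B(p_\Lambda)$.

Each such label fails to be good for at most a $\delta/3$ fraction of the nonzero $t$. A uniform block has expected absolute weight $\|\alpha\|_1\le1$. Hence, in either block of a test, the labels that are not good have expected absolute weight at most $\delta/3$.

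Fix $z$, $t$ and $J$. For each $v\in V$, consider the good labels of block $(v,(z-v)/t)$ that have $\Lambda(t,W)=J$. Let $\phi_J(v)$ be the sum of their weights. By (5), their polynomials $p_\Lambda$ agree modulo $(X-t)^s$, so they are equal by Lemma 9. Let $\sigma_J(v)\in\Sigma$ be their common value at zero, chosen arbitrarily if there are no such labels. This defines a single labeling $\sigma_J$ of $V$, which does not depend on the queries.

Let $\tilde A,\tilde A'$ denote $A,A'$ computed from good labels only. Then

$$\begin{aligned}\sum_b|\tilde A_{J,b}-\tilde A'_{J,b}|\ge{}&|\phi_J(v)|+|\phi_J(v')|\\&-2\min\{|\phi_J(v)|,|\phi_J(v')|\}\,\mathbf 1[\pi(\sigma_J(v))=\pi'(\sigma_J(v'))].\end{aligned}$$

Average over the queries using (7), sum over $J$, and average over $z$ and $t$. This gives

$$\mathbb E\sum_{J,b}|\tilde A_{J,b}-\tilde A'_{J,b}|\ge(2-4\sqrt\eta)\,\mathbb E\sum_J|\phi_J(v)|.$$

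The last expectation lies between $\mathbb E|S_{v,y}|-\delta/3$ and $1$. Restoring the omitted labels changes the left side by at most $2\delta/3$. Since $\sqrt\eta=\delta/3$, we obtain

$$\mathbb E\sum_{J,b}|A_{J,b}-A'_{J,b}|\ge2\,\mathbb E|S_{v,y}|-\frac{8\delta}3.$$

Substitution in (6) yields

$$\|\Phi\alpha-f\|_1\ge\frac12\,\mathbb E\big(|S_{v,y}-1|+|S_{v,y}|\big)-\frac{2\delta}3>\frac12-\delta.$$

An algorithm with budget $2^{k^\gamma}$ and additive error $1/2-\delta$ would thus decide the formula in time $2^{O(n^{2/m}\log n)}$. By assumption, there is $\zeta>0$ such that formulas of length $\ell$ cannot be decided in time $2^{O(\ell^\zeta)}$. We have $n\le\ell^C$, where $C$ depends only on $\delta$. Choosing $m>\max\{3,3C/\zeta\}$ gives a contradiction.

The last statement follows because $\log_2(MN)\le k$ on these instances, and every polynomial in $k$ is eventually smaller than $2^{k^\gamma}$. ∎

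**Remark 11.** Theorem 10 uses the norm constraint on the output, whereas Theorem 7 does not. Its budget is large relative to $k$ but small relative to $N$. It therefore does not subsume the Euclidean hardness result of [5], which allows a factor $2^{\log^{1-\delta}N}$ in sparsity.

## 6 Numerical Values

The identity $G_c(w)=cw-1+2\,\mathbb E(1-wP_c)_+$ shows that the two charges in Theorem 6 are equal exactly when $\mathbb E(1-wP_c)_+=1/2$. For $c=2,3,4$, the root $w$ of this equation lies below $1/(c+1)$, so $\rho(c)=cw$. For example, $\rho(2)=19/15-e^2/10$. Together with Lemma 2, this gives the following values.

| Budget | Signed problem, $\rho(c)$ | Nonnegative problem, $\rho_+(c)$ |
|---|---|---|
| $k$ | 0.6036 | 0.6036 |
| $2k$ | 0.5278 | 0.4787 |
| $3k$ | 0.5104 | 0.4097 |
| $4k$ | 0.5047 | 0.3641 |
| $ck$, $c\to\infty$ | $1/2+O((e/4)^c)$ | $(1+o(1))\sqrt{2/(\pi c)}$ |

With budget $k$, nonnegative systems are already the hardest case. A larger budget drives their error to zero, while cancellation between columns keeps the signed error at $1/2$ or more.

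## 7 Conclusions

Unless P = NP, the dimension-free guarantee of GAME has no analogue with vanishing error for least absolute deviations. For columns of norm at most one, the best additive error achievable in polynomial time is $(3/e-1/2)\tau$. One linear program with one rounding rule attains it, and approaches the optimal error for every fixed integer multiple of the sparsity budget.

If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, no budget polynomial in $k$ and $\log(MN)$ brings the signed constant below $1/2$. We leave open whether this follows from $\mathrm P\ne\mathrm{NP}$ alone, and whether it extends to budgets $kN^\gamma$.
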